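# When Contrastive Representations Collapse: An Exact Criterion and Sharp Rates for Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural collapse, the convergence of all representations in a group to one vector, underlies a recent explanation of how contrastive learning (CL) harms underrepresented groups. Maity, Agarwal, Yurochkin and Sun state that it occurs in every dense stochastic block model. We show that this needs a hypothesis, and we find the exact one. When the dimension $d$ exceeds the number of blocks, collapse occurs if and only if the Lagrange multipliers of a small convex program are nonnegative. We then allow any diverging degree $\Delta$ and any growth of $d$. Models fall into four phases, in which the within-block variance is $O(1/\Delta)$, $\Theta(1/\sqrt\Delta)$, $\Theta(\min\{1,d/\sqrt\Delta\})$ and $\Theta(1)$. In the first phase we obtain the leading constant and a Gaussian limit law. We also identify the geometry that survives without collapse.

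## 1 Introduction

Theories of contrastive learning often replace all samples of a group by one vector and then study where these few vectors lie. This reduction is justified when positive pairs always share a class [2, 3, 4, 5]. In self-supervised learning, however, positive pairs also join different groups. Maity et al. [1] model them by a stochastic block model (SBM). Their main theorem states that the optimal representations in a dense SBM collapse to the solution of a weighted problem with one unit vector per block. They solve that problem numerically to explain why a minority group drifts towards a similar majority group.

That theorem gives no rate and does not cover sparse graphs or growing dimension. It is also false without a further hypothesis. In this paper we determine when collapse occurs and how fast.

Two examples preview the results. Take two blocks with within-block edge probabilities $0.8$ and $0.4$ and cross probability $0.1$. Collapse fails at every temperature $\tau\le0.96$ and in every dimension $d\ge3$, whatever the block proportions. Next take $K\ge3$ equal blocks in a planted partition with degrees of order $\Delta$, and let $d>K$. The within-block variance has order $1/\Delta$ above an explicit temperature, $1/\sqrt\Delta$ at that temperature, and $\min\{1,d/\sqrt\Delta\}$ below it. So extra dimensions alone can destroy collapse.

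The paper proceeds as follows.

1. Section 2.1 gives a necessary and sufficient condition for collapse in the model of [1].
2. Section 2.2 gives our main result: the rates in all four phases, at any diverging degree and uniformly in the dimension.
3. Section 2.3 shows that in high dimension the cosines become constant on pairs of blocks in every phase.
4. Section 3 computes the phase in three families and gives the exact condition for a minority to merge with a majority.

### 1.1 Related works

**Neural collapse in CL** was proved for balanced classes in [2, 3]. For imbalanced classes, Nguyen et al. [4] prove collapse, reduce the geometry to a convex program over Gram matrices, and give a sufficient condition for minority classes to merge with each other. Jeong et al. [5] verify for their supervised losses that the optimal class means have unit length. These works use same-class positives, and we borrow their reduction to the Gram matrix of class means.

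Closest to our setting after [1], Vock et al. [6] allow deterministic weights across classes. They characterize when the entropic lower bound is attained. They deduce collapse for constant within-class and cross-class weights at low temperature. Our criterion does not require that bound to be attained. We also show that their example becomes sensitive to the dimension once the weights are replaced by sampled edges. Lee et al. [7] prevent collapse by adding a term to the loss, whereas we keep the loss fixed.

**Embeddings of block models** have been analyzed for negative-sampling and matrix-factorization objectives [8, 9, 10]. For spectral embeddings, Gaussian limits [11] and the cost of excess dimensions [12] have been studied. These results do not concern the softmax loss on the sphere. To our knowledge, the criterion and the rates below are new.

Our **proof techniques** have three further sources. We use the concentration theorem of Le, Levina and Vershynin [13]. Perturbing into an unused dimension is familiar from low-rank semidefinite programming [14]. The fact that unit vectors can correlate with edge noise at order $\Delta^{-1/2}$ is known from [15]. Our Lemma 2 obtains it by a vector version of the usual greedy rule for finding large cuts.

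## 2 Asymptotic analysis of CL representations

Let $A$ be the adjacency matrix of a similarity graph on $n$ samples. Put $T_{ij}=A_{ij}/\sum_{j'}A_{ij'}$, with $T_{ij}=1/n$ if $i$ is isolated, and let $\beta=1/\tau$. As in [1], we minimize

$$
\mathbb L(V)=\frac1n\sum_{i}\Big\{-\beta\sum_jT_{ij}\,v_i^\top v_j+\log\Big(\frac1n\sum_je^{\beta v_i^\top v_j}\Big)\Big\}\tag{1}
$$

over unit vectors $v_1,\dots,v_n\in\mathbb R^d$.

**Stochastic block model:** Sample $i$ has a label $Y_i\in[K]$. Block $I_k$ has size $n_k=n\hat\pi_k$ and limiting proportion $\pi_k>0$. Given the labels, distinct nodes are joined independently with probability $\rho\,\alpha_{Y_iY_j}$. Here $\alpha$ is symmetric with entries in $[0,1]$, and $\rho=\rho_n\in(0,1]$. We set $\Delta=n\rho$. The parameters $K,\pi,\alpha,\tau$ are fixed, and $\bar\alpha_k=\sum_l\pi_l\alpha_{kl}>0$ for all $k$. The model of [1] has $\rho=1$ and i.i.d. labels.

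**Metric:** Let $m_k$ be the mean of the $v_i$ over $I_k$. Put $G_{kl}=m_k^\top m_l$ and $x_i=v_i-m_{Y_i}$. The variance of block $k$ is $s_k=1-G_{kk}$, and the overall within-block variance is

$$
s=\sum_k\hat\pi_ks_k=\frac1n\sum_i|x_i|^2 .
$$

### 2.1 A criterion for collapse

Put $P_{kl}=\pi_l\alpha_{kl}/\bar\alpha_k$. For a symmetric $K\times K$ matrix $G$, define

$$
f(G)=\sum_k\pi_k\Big\{-\beta\sum_lP_{kl}G_{kl}+\log Z_k\Big\},\qquad Z_k=\sum_l\pi_le^{\beta G_{kl}},\qquad Q_{kl}=\frac{\pi_le^{\beta G_{kl}}}{Z_k}.
$$

Its gradient on symmetric matrices is

$$
\nabla f(G)_{kl}=\tfrac\beta2\big\{\pi_k(Q_{kl}-P_{kl})+\pi_l(Q_{lk}-P_{lk})\big\}.\tag{2}
$$

Its second derivative in a symmetric direction $N$ is $\beta^2\sum_k\pi_k\operatorname{Var}_{l\sim Q_{k\cdot}}(N_{kl})$. This is positive unless $N$ is a multiple of $\mathbf 1\mathbf 1^\top$. Hence

$$
G^\star=\arg\min\{f(G):G\succeq0,\ G_{kk}=1\text{ for all }k\}
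$$

is unique. Let $r\le K$ be its rank, and write $G^\star_{kl}=h_k^\top h_l$ with $h_k\in\mathbb R^r$. For $d\ge r$ we view $\mathbb R^r$ as a subspace of $\mathbb R^d$. The solutions of the limiting problem in [1] are then exactly the images of $(h_k)$ under orthogonal maps, which we call rotations.

Define the multipliers

$$
\lambda_k=-\frac1{\pi_k}\sum_l\nabla f(G^\star)_{kl}\,G^\star_{kl}.\tag{3}
$$

**Theorem 1.** *Let $\rho=1$, let the labels be i.i.d. with law $\pi$, and fix $d\ge r$. Almost surely, every sequence of minimizers of (1) satisfies the following.*

*(a) If $\min_k\lambda_k\ge0$, there are rotations $O_n$ with $\max_i|O_nv_i-h_{Y_i}|\to0$.*

*(b) If $\min_k\lambda_k<0$ and $d>r$, then $\liminf s\ge c$ for a constant $c>0$ independent of $d$.*

So for $d>r$, and in particular for $d>K$, the conclusion of [1] holds exactly when all $\lambda_k\ge0$. The argument in [1] bounds the loss below by $f(G)$ and then minimizes over unit vectors. Block means, however, range over the unit ball. A negative $\lambda_k$ says that shortening $m_k$ lowers the loss. The assumption in [1] that the block means converge does not help, because (b) holds along every subsequence.

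### 2.2 Four phases and their rates

We call the model

- **stable** if all $\lambda_k>0$;
- **flat** if all $\lambda_k=0$ and $\mathbf 1\in\operatorname{range}(G^\star)$;
- **critical** if $\min_k\lambda_k=0$ and the model is not flat;
- **unstable** if some $\lambda_k<0$.

**Assumption 1.** $\Delta\to\infty$, $\rho\to\rho_\infty\in[0,1]$, and $\sqrt\Delta\,\max_k|\hat\pi_k-\pi_k|\to0$ in probability.

The last condition holds for i.i.d. labels whenever $\rho\to0$. It holds for every $\rho$ if $n_k=n\pi_k+O(1)$. The degree may diverge arbitrarily slowly.

When all $\lambda_k\ge0$, define the following $r\times r$ matrices, with $Q$ evaluated at $G^\star$ and $^+$ denoting the pseudoinverse:

$$
M_k=\beta^2\Big\{\operatorname{Cov}_{l\sim Q_{k\cdot}}(h_l)+\frac1{\pi_k}\sum_l\pi_lQ_{lk}h_lh_l^\top\Big\},\qquad H_k=M_k+2\lambda_kI,
$$

$$
J_k=\big((I-h_kh_k^\top)H_k(I-h_kh_k^\top)\big)^+,\qquad \Omega_k=\sum_l\pi_l\alpha_{kl}(1-\rho_\infty\alpha_{kl})\,b_{kl}b_{kl}^\top,\qquad \Sigma_k=\beta^2J_k\Omega_kJ_k .
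$$

Here $b_{kl}=(h_l-\bar h_k)/\bar\alpha_k+h_l/\bar\alpha_l$ and $\bar h_k=\sum_lP_{kl}h_l$. Throughout, the constants $c,C$ and those hidden in $\asymp$ do not depend on $n$ or $d$.

**Theorem 2.** *Let Assumption 1 hold, let $0<\alpha_{kk}<1$ for all $k$, and let $d=d_n>r$ be any sequence. With probability tending to one, every minimizer of (1) satisfies*

| Phase | Within-block variance |
|---|---|
| stable | $s=\big(\sum_k\pi_k\operatorname{tr}\Sigma_k+o(1)\big)/\Delta$ |
| critical | $s\asymp1/\sqrt\Delta$ |
| flat | $s\asymp\min\{1,\ d/\sqrt\Delta\}$ |
| unstable | $s\asymp1$ |

*In the first three phases, $\|G-G^\star\|\le C(s+\Delta^{-1/2})$.*

*In the stable phase, after one rotation, the empirical law of $\{\sqrt\Delta\,x_i:i\in I_k\}$ is within $o(1)$ of $N(0,\Sigma_k)$ in 2-Wasserstein distance, for every $k$. If moreover all $\alpha_{kl}\in(0,1)$, then $\Sigma_k$ has rank $r-1$.*

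Thus $s\to0$ exactly when the model is stable, critical, or flat with $d=o(\sqrt\Delta)$.

The condition $\Delta\to\infty$ cannot be weakened unless all $h_k$ coincide. At bounded degree a positive fraction of every block is isolated. The vectors of isolated nodes can be permuted across blocks without changing the loss.

### 2.3 What remains without collapse

Let $G^\circ$ be any minimizer of $f$ over $\mathcal B=\{G\succeq0:\ G_{kk}\le1\text{ for all }k\}$.

**Theorem 3.** *Let Assumption 1 hold, let $d=d_n$ be any sequence, and put $\delta^2=d^{-1}+\Delta^{-1/2}$. With probability tending to one, every minimizer of (1) satisfies*

$$
\min_{t\in\mathbb R}\frac1{n^2}\sum_{i,j}\big(v_i^\top v_j-G^\circ_{Y_iY_j}-t\big)^2\le C\delta^2 .
$$

*Consequently,*

$$
|m_k-m_l|^2=G^\circ_{kk}+G^\circ_{ll}-2G^\circ_{kl}+O(\delta),\qquad s_k-s_l=G^\circ_{ll}-G^\circ_{kk}+O(\delta).
$$

The term $1/d$ is optimal in the unstable phase, because the left side of the first inequality is always at least $s^2/d$ (Appendix A.2).

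## 3 Connectivity and temperature decide the phase

We always have $\lambda_k\ge\beta(P_{kk}-Q_{kk})$ (Appendix A.1). So a model with $K\ge2$ and no cross-block edges is stable, in agreement with the results for same-class positives. Cross-block edges make the other phases possible. The propositions below are proved in Appendix B.

### 3.1 Unequal densities prevent collapse

**Proposition 1.** *Let $K=2$ and $\alpha_{11}>\alpha_{22}>\alpha_{12}>0$. Define*

$$
\phi_1(z)=\pi_1\Big(\frac{\pi_2z}{\pi_1+\pi_2z}-P_{12}\Big),\qquad \phi_2(z)=\pi_2\Big(\frac{\pi_1z}{\pi_2+\pi_1z}-P_{21}\Big).
$$

*Let $z_c$ be the unique positive root of $\phi_1+3\phi_2$, and let $\tau_c=2/\log(1/z_c)$. The model is stable for $\tau>\tau_c$, critical at $\tau_c$, and unstable for $\tau<\tau_c$. Moreover $\tau_c>2/\log(\alpha_{11}/\alpha_{12})$.*

The first example in the introduction follows because $2/\log8>0.96$.

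Theorem 3 also quantifies the failure. Suppose all $\alpha_{kl}>0$ and the matrix $(\tau\log\alpha_{kl}+t)$ lies in $\mathcal B$ for some $t$. At this matrix $Q=P$, so it is a valid $G^\circ$. It is the block form of the entropic optimum in [6]. As $d,\Delta\to\infty$,

$$
s_k-s_l\to\tau\log\frac{\alpha_{ll}}{\alpha_{kk}},\qquad |m_k-m_l|^2\to\tau\log\frac{\alpha_{kk}\alpha_{ll}}{\alpha_{kl}^2}.
$$

Sparser blocks spread more, and the distances between block means do not depend on the block sizes.

### 3.2 Extra dimensions prevent collapse

**Proposition 2.** *Let $K\ge2$, $\alpha_{kk}=a$, and $\alpha_{kl}=b$ for $k\ne l$, where $0<b<a<1$. Put $\tau_0=K/((K-1)\log(a/b))$. For every $\pi$, the model is flat for $\tau<\tau_0$ and critical at $\tau_0$. For equal proportions and $\tau>\tau_0$, it is stable with $r=K-1$.*

The value $\tau_0$ appears in [6], where deterministic weights give exact collapse for $\tau\le\tau_0$. On a sampled graph with $\tau<\tau_0$, Theorem 2 shows that collapse is lost once $d$ has order $\sqrt\Delta$.

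### 3.3 Representation harm

The simulations in [1] use three blocks, of which only the first two are connected. With equal within-block densities, this family can be solved exactly.

**Proposition 3.** *Let $K=3$, $\alpha_{kk}=a$, $\alpha_{12}=b\in(0,a]$ and $\alpha_{13}=\alpha_{23}=0$. The model is stable for all $\pi$ and $\tau$. Put $\omega=e^{-2/\tau}$, $p=\pi_1+\pi_2$, $Z_+=p+\pi_3\omega$ and $Z_-=\pi_3+p\omega$. Then $h_1=h_2$ if and only if*

$$
\frac b{\bar\alpha_1}+\frac b{\bar\alpha_2}\ \ge\ \frac2{Z_+}-\frac{\pi_3\omega}{p}\Big(\frac1{Z_+}+\frac1{Z_-}\Big).\tag{4}
$$

Take $\pi_2=\pi_3$ and let $\pi_1\to0$. The two sides of (4) tend to $2+2b/a$ and $4\tanh(1/\tau)$. If $b/a>2\tanh(1/\tau)-1$, every sufficiently small minority therefore has the same limiting representation as its neighbor. If the inequality is reversed, no sufficiently small minority does. For this family, the merging that [1] observed numerically is thus a theorem.

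## 4 Summary and discussion

One $K\times K$ convex program decides whether CL representations of a block model collapse. Its solution also determines how the within-block variance depends on degree and dimension. The explanation of stereotyping in [1] is valid in the family of Proposition 3. In other models, the signs of the multipliers should be checked before each group is replaced by one vector.

Several questions remain. We do not classify dimensions $d\le r$, beyond Theorem 1(a). Our sparse results control averages over nodes and not the worst node. For stable models with $r=1$ we show only that $s=o(1/\Delta)$. Finally, we treat global minimizers at a fixed temperature and do not study training dynamics.

## A Proofs of Theorems 1–3

Write $\epsilon=\Delta^{-1/2}$. In formulas indexed by nodes $i,j$, we abbreviate $k=Y_i$ and $l=Y_j$. For a family of vectors, $\|a\|_p=(n^{-1}\sum_i|a_i|^p)^{1/p}$.

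For an $n\times n$ matrix, $\|D\|_2$ is the root mean square of the entries and $\|D\|_\infty$ is the largest absolute entry. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We use $\|D\|_2\le\|D\|_*/n$ and $\|(a_i^\top b_j)\|_*\le n\|a\|_2\|b\|_2$. The two probabilistic lemmas are in Section A.8.

### A.1 A simplification of the loss

Fix a symmetric $K\times K$ matrix $G^0$ with entries in $[-1,1]$, and evaluate $Q$ and $Z$ there. We take $G^0=G^\star$ except in Section A.7. Define

$$
D_{ij}=v_i^\top v_j-G^0_{kl},\qquad q_{ij}=\frac{e^{\beta G^0_{kl}}}{\sum_{j'}e^{\beta G^0_{kY_{j'}}}},\qquad B(D)=\frac1n\sum_i\Big\{\log\sum_jq_{ij}e^{\beta D_{ij}}-\beta\sum_jq_{ij}D_{ij}\Big\}.
$$

Let $\Psi(V)$ be $\mathbb L(V)$ minus the value of (1) with each $v_i^\top v_j$ replaced by $G^0_{kl}$. Then $\Psi=B(D)+\frac\beta n\langle q-T,D\rangle$. Put

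$$
\bar T_{ij}=q_{ij}+\frac{\pi_k(P_{kl}-Q_{kl})}{\hat\pi_kn_l},\qquad E=T-\bar T .
$$

Then $E\mathbf 1=0$ and $n\bar T_{ij}=\alpha_{kl}/\bar\alpha_k+O(|\hat\pi-\pi|)$. The mean of $D$ over $I_k\times I_l$ is $(G-G^0)_{kl}$. So (2) gives the exact identity

$$
\Psi(V)=\langle\nabla f(G^0),G-G^0\rangle+B(D)-\frac\beta n\langle E,D\rangle.\tag{5}
$$

The identity matrix is strictly feasible for the program defining $G^\star$, so the KKT conditions hold. They give a matrix $S\succeq0$ with $SG^\star=0$ and with $S-\nabla f(G^\star)$ diagonal. The diagonal entries of $SG^\star=0$, together with (3), show that

$$
S=\nabla f(G^\star)+\operatorname{diag}(\pi_k\lambda_k).
$$

In particular, $S_{kk}\ge0$ gives $\lambda_k\ge\beta(P_{kk}-Q_{kk})$. Since $\sum_lS_{kl}h_l=0$,

$$
\langle\nabla f(G^\star),G-G^\star\rangle=\langle S,G\rangle+\sum_k\pi_k\lambda_ks_k,\qquad 0\le\langle S,G\rangle\le C\max_k|m_k-h_k|^2.\tag{6}
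$$

For $d\ge r$ the choice $v_i=h_{Y_i}$ has $\Psi=0$. Hence every minimizer has $\Psi\le0$.

### A.2 A lower bound

Let $\mathcal V=\min_t\|D-t\mathbf 1\mathbf 1^\top\|_2^2$. We have $B(0)=0$, $B'(0)=0$, and

$$
B''(X)[F,F']=\frac{\beta^2}n\sum_i\operatorname{Cov}_j(F_{ij},F'_{ij}),\tag{7}
$$

where $j$ is drawn with probability proportional to $q_{ij}e^{\beta X_{ij}}$. For $\|X\|_\infty\le2$ these probabilities lie in $[c/n,C/n]$. By Taylor's formula, $B(D)$ is therefore comparable to the mean unweighted variance of the rows of $D$.

By symmetry we can write $D_{ij}=t+a_i+a_j+R_{ij}$, where $a$ and all rows and columns of $R$ have mean zero. The mean row variance is $\|a\|_2^2+\|R\|_2^2$, while $\mathcal V=2\|a\|_2^2+\|R\|_2^2$. Thus

$$
c\mathcal V\le B(D)\le C\mathcal V.\tag{8}
$$

The four terms in

$$
D_{ij}=(G-G^0)_{kl}+x_i^\top m_l+m_k^\top x_j+x_i^\top x_j\tag{9}
$$

are orthogonal on each $I_k\times I_l$, because $x$ has zero block means. With $\Xi=n^{-1}\sum_ix_ix_i^\top$, this gives

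$$
\mathcal V=\min_t\sum_{k,l}\hat\pi_k\hat\pi_l(G_{kl}-G^0_{kl}-t)^2+2\sum_l\hat\pi_l\,m_l^\top\Xi m_l+\|\Xi\|_F^2.\tag{10}
$$

Since $\operatorname{tr}\Xi=s$, we have $s^2\le d\mathcal V$. For $G^0=G^\star$, the terms with $k=l$ give $|s_k+t|\le C\sqrt{\mathcal V}$ at the optimal $t$. Averaging over $k$ gives the same bound for $|s+t|$. Hence

$$
\|G-G^\star+s\mathbf 1\mathbf 1^\top\|\le C\sqrt{\mathcal V},\qquad |s_k-s|\le C\sqrt{\mathcal V},\qquad s^2\le d\mathcal V.\tag{11}
$$

We will also align the means. The Procrustes formula and the Powers–Størmer inequality $\|X^{1/2}-X'^{1/2}\|_F^2\le\|X-X'\|_*$, valid for $X,X'\succeq0$ [16], give

$$
\min_O\sum_k|Om_k-h_k|^2=\operatorname{tr}(G+G^\star)-2\|G^{1/2}G^{\star1/2}\|_*\le\|G^{1/2}-G^{\star1/2}\|_F^2\le\|G-G^\star\|_*.\tag{12}
$$

### A.3 Conclusion of Theorem 1

By Hoeffding's inequality and Borel–Cantelli, almost surely $\hat\pi\to\pi$ and

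$$
\max_{i,l}\Big|n^{-1}\sum_{j\in I_l}A_{ij}-\pi_l\alpha_{Y_il}\Big|\to0 .
$$

The theorem of [13] quoted in Section A.8, with $t=2$ and no deletions, gives $\|A-\mathbb E[A\mid Y]\|_{\rm op}=O(\sqrt n)$ almost surely. Hence $\|E\|_{\rm op}\to0$. Since $\|D\|_*\le2n$,

$$
\sup_Vn^{-1}|\langle E,D\rangle|\to0.\tag{13}
$$

**Part (b).** Let $\lambda_k<0$, and let $e\perp\mathbb R^r$ be a unit vector. On $I_k$ put $v_i=\sqrt{1-\theta}\,h_k\pm\sqrt\theta\,e$ with alternating signs. Elsewhere put $v_i=h_{Y_i}$. Then $s_k=\theta+o(1)$, $|m_k-h_k|\le\theta+o(1)$ and $\|D\|_\infty\le2\theta$. By (5), (6), (8) and (13),

$$
\Psi\le\pi_k\lambda_k\theta+C\theta^2+o(1).
$$

For a small fixed $\theta$ this is eventually at most $-c$. The same formulas give $\Psi(V)\ge-Cs-o(1)$ for every $V$. So minimizers have $s\ge c'>0$ for large $n$.

**Part (a).** For a minimizer, $\Psi\le0$ together with (5), (6), (8) and (13) gives $\mathcal V\to0$. By (11) and (12), after a rotation, $n^{-1}\sum_i|v_i-h_{Y_i}|^2\to0$.

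To make this uniform, replace one $v_i$, with $i\in I_k$, by a unit vector $w$. This changes $n\mathbb L$ by $\psi_k(w)-\psi_k(v_i)+o(1)$, uniformly in $i$ and $w$, where

$$
\psi_k(w)=-\beta\sum_l\pi_l\alpha_{kl}\Big(\frac1{\bar\alpha_k}+\frac1{\bar\alpha_l}\Big)w^\top h_l+\log\sum_l\pi_le^{\beta w^\top h_l}+\sum_l\frac{\pi_l}{Z_l}e^{\beta w^\top h_l}.
$$

The first term is the limit of $-\beta w^\top\sum_j(T_{ij}+T_{ji})v_j$, because $T_{ij}=O(1/n)$. The second comes from the $i$-th logarithm in (1). The third comes from expanding the other logarithms, each with error $O(n^{-2})$.

By (2), $\nabla\psi_k(h_k)=\frac2{\pi_k}\sum_l\nabla f(G^\star)_{kl}h_l=-2\lambda_kh_k$. Every term of $\psi_k$ is convex, and the summand $l=k$ of the last sum is strongly convex in $w^\top h_k\in[-1,1]$. So for unit $w$,

$$
\psi_k(w)-\psi_k(h_k)\ge2\lambda_k(1-w^\top h_k)+c(1-w^\top h_k)^2 .
$$

Minimality gives $\psi_k(v_i)\le\psi_k(h_k)+o(1)$. Therefore $v_i^\top h_{Y_i}\to1$ uniformly in $i$. ∎

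### A.4 Upper bounds on the variance

From here through Section A.7 we work on the events of the lemmas in Section A.8, so the arguments are deterministic.

Let $t$ be the mean of $D$. By (9) and (10), $D-t\mathbf 1\mathbf 1^\top$ is the sum of two matrices. One is $(x_i^\top x_j)$, with nuclear norm $ns$. The other has rank at most $3K$ and Frobenius norm at most $n\sqrt{\mathcal V}$. Since $E\mathbf 1=0$, Lemma 1(i) gives

$$
n^{-1}|\langle E,D\rangle|\le C\epsilon(\sqrt{\mathcal V}+s)+4\epsilon^3 .\tag{14}
$$

This implies (13). So the proof of Theorem 1(b) also settles the unstable phase of Theorem 2.

Now let all $\lambda_k\ge0$. Combine (5), (6), (8) and (14), and absorb $C\epsilon\sqrt{\mathcal V}$ by Young's inequality. For every $V$,

$$
\Psi(V)\ge\sum_k\pi_k\lambda_ks_k+c\mathcal V-C\epsilon(s+\epsilon).\tag{15}
$$

Every minimizer therefore satisfies

$$
\sum_k\pi_k\lambda_ks_k+\mathcal V\le C\epsilon(s+\epsilon).\tag{16}
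$$

With (11), this proves $\|G-G^\star\|\le C(s+\epsilon)$. It also gives the upper bounds on $s$.

- *Stable.* The left side of (16) is at least $cs$, so $s\le C\epsilon^2$.
- *Flat.* We have $s^2/d\le C\epsilon(s+\epsilon)$, so $s\le Cd\epsilon$. Also $s\le1$.
- *Critical, with some $\lambda_k>0$.* Here $s\le s_k+C\sqrt{\mathcal V}\le C\sqrt{\epsilon(s+\epsilon)}$, so $s\le C\epsilon$.
- *Critical, with all $\lambda_k=0$.* Choose $w\in\ker G^\star$ with $w^\top\mathbf 1=1$. Then $s\le w^\top(G-G^\star+s\mathbf 1\mathbf 1^\top)w\le C\sqrt{\mathcal V}$, so again $s\le C\epsilon$.

### A.5 The loss to second order

Keep all $\lambda_k\ge0$. Each $H_k$ is then positive definite, because the $h_l$ span $\mathbb R^r$. With $g_i$ from Lemma 1, define

$$
y_i=\beta J_kg_i,\qquad \Gamma=\frac1{2n}\sum_iy_i^\top H_ky_i .
$$

Then $y_i\perp h_k$, and $H_ky_i-\beta g_i=\gamma_ih_k$ with $|\gamma_i|\le C|g_i|$. In particular $y_i^\top H_ky_i=\beta g_i^\top y_i$. Also $\|y\|_\infty=o(1)$ and $\|y\|_4=O(\epsilon)$.

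Write $[\cdot,\cdot]=B''(0)$. By (7), for $\|X\|_\infty\le2$,

$$
\big|B''(X)[F,F']-[F,F']\big|\le C\|X\|_\infty\|F\|_2\|F'\|_2.\tag{17}
$$

For a family $a$, put $F(a)_{ij}=a_i^\top h_l+h_k^\top a_j$. Call $a$ *admissible* if it has zero block means and its projection to $\mathbb R^r$ has $\|\cdot\|_2=O(\epsilon)$. The family $y$ is admissible. Extend $M_k$ by zero to $\mathbb R^d$. For admissible $a,b$, and a block-constant matrix $N$ with entries $O(\epsilon)$,

$$
[F(a),N]=0,\qquad [F(a),F(b)]=\frac1n\sum_ia_i^\top M_kb_i+o(\epsilon^2),\tag{18}
$$

$$
\frac1n\langle E',N+F(a)\rangle=\frac1n\sum_ig_i^\top a_i+o(\epsilon^2).\tag{19}
$$

To verify (18), note that $q$ is block-constant. In row $i$, the variable $h_k^\top a_j$ therefore has mean zero and is uncorrelated with every function of $Y_j$. The remaining part of $[F(a),N]$ is linear in $a_i$ and averages to zero over each block. The covariance of the $i$-th rows of $F(a)$ and $F(b)$ is

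$$
\operatorname{Cov}_{j}(a_i^\top h_{Y_j},b_i^\top h_{Y_j})+\sum_jq_{ij}(h_k^\top a_j)(h_k^\top b_j).
$$

Averaging over $i$ and using $\hat\pi\to\pi$ gives the two terms of $M_k$. Equation (19) follows from Lemma 1(ii) and (iii).

Call $R$ *negligible* if $\|R\|_*=o(n\epsilon)$. Such a matrix contributes $o(\epsilon^2)$ to $n^{-1}\langle E',\cdot\rangle$. It also contributes $o(\epsilon^2)$ to $[F,\cdot]$ whenever $\|F\|_2=O(\epsilon)$. Finally, $n^{-1}|\langle E'',D\rangle|\le2\epsilon^3$ for every $V$.

**Claim 1.** *Any sequence of minimizers with $s=o(\epsilon)$ satisfies, after a rotation,*

$$
\Psi(V)\ge-\Gamma+\frac1n\sum_i\lambda_k|x_i-y_i|^2-o(\epsilon^2).
$$

*Proof.* By (16) and (11), $\mathcal V=O(\epsilon^2)$ and $\|G-G^\star\|=O(\epsilon)$. By (12) we may rotate so that $|m_k-h_k|=O(\sqrt\epsilon)$. Then (9) reads $D=N+F(x)+R$, with $N$ as above and $\|R\|_*\le Cn(\sqrt{\epsilon s}+s)$. So $R$ is negligible.

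By (10), $\|(x_i^\top h_l)_i\|_2\le C\sqrt{\mathcal V}+C\sqrt{\epsilon s}=O(\epsilon)$ for each fixed $l$. Hence $x$ is admissible and $\|D\|_2=O(\epsilon)$.

Put $F=F(y)$, so that $\|F\|_\infty=o(1)$. Convexity of $B$ and (17) give

$$
B(D)\ge B(F)+B'(F)[D-F]=[F,D]-\tfrac12[F,F]+o(\epsilon^2).
$$

Insert this in (5), and use (6), (18) and (19). Replacing $\pi$ by $\hat\pi$ in (6) costs $o(\epsilon^2)$. Up to $o(\epsilon^2)$,

$$
\begin{aligned}
\Psi(V)&\ge\frac1n\sum_i\Big\{\lambda_k|x_i|^2+y_i^\top M_kx_i-\tfrac12y_i^\top M_ky_i-\beta g_i^\top x_i\Big\}\\
&=-\Gamma+\frac1n\sum_i\lambda_k|x_i-y_i|^2+\frac1n\sum_i\gamma_i\,h_k^\top x_i .
\end{aligned}
$$

It remains to bound the last sum. Put $\zeta_i=h_k^\top x_i$. Since $|v_i|=1$, we have $2m_k^\top x_i=s_k-|x_i|^2$. Hence $\|\zeta\|_1\le s+C\sqrt{\epsilon s}=o(\epsilon)$, while $\|\zeta\|_2=O(\epsilon)$. By Hölder's inequality, the last sum is at most $\|\gamma\|_4\|\zeta\|_1^{1/2}\|\zeta\|_2^{1/2}=o(\epsilon^2)$ in absolute value. ∎

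**Claim 2.** *We have $\min\Psi\le-\Gamma+o(\epsilon^2)$. If $\lambda_{k_0}=0$ for some $k_0$, then $\min\Psi\le-\Gamma-c\epsilon^2$ for large $n$.*

*Proof.* Take $\theta=0$ for the first assertion and $0<\theta\le\epsilon$ for the second. Let $\xi_i\in\{\pm1\}$ be given on $I_{k_0}$ by Lemma 2 with $\nu=1$, and put $\xi_i=0$ elsewhere. With a unit vector $e\perp\mathbb R^r$, define the unit vectors

$$
v_i=\sqrt{1-\theta\xi_i^2-|y_i|^2}\;h_k+y_i+\sqrt\theta\,\xi_ie .
$$

The first coefficient is $\sqrt{1-\theta\xi_i^2}+O(|y_i|^2)$, and $\|y\|_4^2=O(\epsilon^2)$. Expanding the inner products gives

$$
D=N+\theta\tilde\xi\tilde\xi^\top+F(y)+R,\qquad \|D\|_\infty=o(1).
$$

Here $N$ is block-constant with entries $O(\theta)$, $\tilde\xi$ is $\xi$ minus its block means, and $R$ is negligible. We bound the terms of (5) and (6) in turn.

First, the block means of $\xi$ are $o(\sqrt\epsilon)$ and those of $y$ vanish. So $\langle S,G\rangle\le C\theta^2+o(\epsilon^2)$.

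Second, $\theta\xi_i=0$ on every block with $\lambda_k>0$. So $\sum_k\pi_k\lambda_ks_k\le n^{-1}\sum_i\lambda_k|y_i|^2+o(\epsilon^2)$.

Third, $[F(y),\tilde\xi\tilde\xi^\top]=0$, because the covariance in row $i$ is $\tilde\xi_i$ times a number depending only on $Y_i$. By (17) and (18),

$$
B(D)\le\frac1{2n}\sum_iy_i^\top M_ky_i+C\theta^2+o(\epsilon^2).
$$

Fourth, (19) and Lemma 2 give

$$
n^{-1}\langle E,D\rangle\ge n^{-1}\sum_ig_i^\top y_i+c\theta\epsilon-o(\epsilon^2).
$$

Together these give $\Psi\le-\Gamma+C\theta^2-c\theta\epsilon+o(\epsilon^2)$. For the second assertion, take $\theta$ to be a small constant multiple of $\epsilon$. ∎

### A.6 Conclusion of Theorem 2

**Stable phase.** Here $s=O(\epsilon^2)$, so Claims 1 and 2 give $\|x-y\|_2=o(\epsilon)$. By Lemma 1(iii), the empirical law of $y_i/\epsilon$ on $I_k$ tends to $N(0,\Sigma_k)$ in 2-Wasserstein distance. The same therefore holds for $x_i/\epsilon$. Taking second moments gives the formula for $s$.

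Suppose all $\alpha_{kl}\in(0,1)$, and let $w\in\ker\Omega_k$. Then $w^\top b_{kl}=0$ for all $l$, that is,

$$
w^\top h_l=\frac{\bar\alpha_l}{\bar\alpha_k+\bar\alpha_l}\,w^\top\bar h_k .
$$

The fractions are below one, so averaging with weights $P_{kl}$ forces $w^\top\bar h_k=0$. Then $w$ is orthogonal to all $h_l$, and $w=0$. Thus $\Omega_k\succ0$, and $\Sigma_k$ has the rank of $J_k$, which is $r-1$.

**Critical and flat phases.** We claim that $s\ge c\epsilon$ for large $n$, uniformly over $d>r$, over minimizers, and over graphs in the events of Lemma 1 and of Lemma 2 with $\nu=1$. Otherwise there is a subsequence of such choices with $s=o(\epsilon)$. Along it, Claim 1 gives $\min\Psi\ge-\Gamma-o(\epsilon^2)$, contradicting Claim 2. With Section A.4, this settles the critical phase.

**Flat phase.** Since $\mathbf 1\in\operatorname{range}(G^\star)$, there is $\theta_0>0$ such that $G^\star-\theta\mathbf 1\mathbf 1^\top$ is positive semidefinite of rank at most $r$ for $0\le\theta\le\theta_0$. Let $h_k^\theta\in\mathbb R^r$ have this Gram matrix. Take $u_i$ from Lemma 2 with $\nu=\min\{d-r,\lceil1/\epsilon\rceil\}$, and put

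$$
v_i=(h_k^\theta,\sqrt\theta\,u_i).
$$

These are unit vectors with $D_{ij}=\theta(u_i^\top u_j-1)$. The entries of $\nabla f$ sum to zero, so the first term of (5) is $o(\theta\epsilon)$. By (8), $E\mathbf 1=0$ and Lemma 2,

$$
\Psi\le C\theta^2/\nu-c\theta\epsilon .
$$

Since $\nu\epsilon\le2$, we may take $\theta$ to be a small constant multiple of $\nu\epsilon$. This gives $\min\Psi\le-c\nu\epsilon^2$.

On the other hand, (15) and $s\ge c\epsilon$ give $\min\Psi\ge-C\epsilon s$. Hence $s\ge c\nu\epsilon$. Since $d-r\ge d/(r+1)$, we conclude that $s\ge c\min\{1,d\epsilon\}$. ∎

### A.7 Conclusion of Theorem 3

For $d\le K$ the claim holds by enlarging $C$. Otherwise take $G^0=G^\circ$, realized as the Gram matrix of vectors $h_k^\circ\in\mathbb R^K$. Let $\nu=\min\{d-K,\lceil1/\epsilon\rceil\}$. In each block let $u_i$ cycle through the signed basis vectors $e_1,-e_1,\dots,e_\nu,-e_\nu$, and put

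$$
v_i=\big(h_k^\circ,\sqrt{1-G^\circ_{kk}}\;u_i\big).
$$

Then $\|G-G^\circ\|=O(1/n)$ and $\|D\|_2^2\le C/\nu$. By (5), (8) and (14), $\min\Psi\le C(1/\nu+\epsilon)\le C\delta^2$.

Every $V$ has $G\in\mathcal B$, so the first term of (5) is nonnegative by optimality of $G^\circ$. Thus $\Psi(V)\ge c\mathcal V-C\epsilon$, and minimizers have $\mathcal V\le C\delta^2$. By (10), $G_{kl}=G^\circ_{kl}+t+O(\delta)$ for a single $t$. This $t$ cancels in both remaining formulas. ∎

### A.8 Additional lemmas

We use the following result [13, Theorem 2.1]. Let a graph have independent edges with probabilities $p_{ij}$, let $\mu=n\max p_{ij}$, and let $t\ge1$. With probability at least $1-n^{-t}$, every $A'$ obtained by deleting edges incident to a set of at most $10n/\mu$ nodes satisfies

$$
\|A'-\mathbb EA\|_{\rm op}\le Ct^{3/2}\big(\sqrt\mu+\sqrt{\mu'}\big),
$$

where $\mu'$ is the maximum degree of $A'$.

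Below we condition on the labels. The conclusions hold on events of probability tending to one, and all $o(\cdot)$ terms on these events are deterministic.

**Lemma 1.** *Under Assumption 1, with probability tending to one, $E=E'+E''$ where:*

*(i) $\|E'\|_{\rm op}\le C\epsilon$ and $n^{-1}\sum_{i,j}|E''_{ij}|\le\epsilon^3$.*

*(ii) $n^{-1}\sum_{i\in I_k,j\in I_l}E'_{ij}=o(\epsilon)$ for all $k,l$.*

*(iii) The family $\sum_j(E'_{ij}+E'_{ji})h_{Y_j}$ is within $o(\epsilon)$, in $\|\cdot\|_2$, of a family $g_i\in\mathbb R^r$ with zero block means, $\|g\|_\infty=o(1)$ and $\|g\|_4\le C\epsilon$. The empirical law of $g_i/\epsilon$ on $I_k$ tends to $N(0,\Omega_k)$ in 2-Wasserstein distance.*

*Proof.* Put $W_{ij}=A_{ij}-\rho\alpha_{kl}$ and $z_{il}=\epsilon\sum_{j\in I_l}W_{ij}$. Apart from a diagonal term of size at most $\epsilon$, $z_{il}$ is a sum of independent centered variables bounded by $\epsilon$, with total variance at most one. By Bernstein's inequality, each of its moments is bounded uniformly in $n$.

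Call $i$ *bad* if $\max_l|z_{il}|>\epsilon^{-1/2}$. This has probability at most $Ce^{-c/\epsilon}$. By the Cauchy–Schwarz and Markov inequalities, with probability tending to one,

$$
\frac1n\sum_{i\text{ bad}}\Big(1+\frac{\deg i}\Delta\Big)\le\epsilon^4.\tag{20}
$$

Put $\tilde z_i=z_i$ for good $i$ and $\tilde z_i=0$ for bad $i$. By Lindeberg's theorem, for $i\in I_k$ the vector $\tilde z_i$ converges in law to a centered Gaussian. Its coordinates are independent with variances $\pi_l\alpha_{kl}(1-\rho_\infty\alpha_{kl})$. Two nodes share only one summand, of size at most $\epsilon$, so their joint limit is a product law. By exchangeability within blocks and Chebyshev's inequality, the block average of any continuous function of $\tilde z_i$ with polynomial growth converges in probability to its Gaussian mean.

Delete all edges at bad nodes to get $A'$, and put $W'_{ij}=A'_{ij}-\rho\alpha_{kl}$. Good nodes have degree at most $2\Delta$. By (20) and [13], $\|W'\|_{\rm op}\le C\sqrt\Delta$.

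Let $\tilde z_i^+=\sum_l\tilde z_{il}$ and $\kappa_i=\sum_l\hat\pi_l\alpha_{kl}+\epsilon\tilde z_i^+$. A good node has degree $\Delta\kappa_i$, and $\kappa_i=\bar\alpha_k+o(1)$ uniformly in $i$. Define

$$
E'_{ij}=\frac{A'_{ij}}{\Delta\kappa_i}-\bar T_{ij}=\frac{W'_{ij}}{\Delta\kappa_i}-\frac{\epsilon\tilde z_i^+\alpha_{kl}}{n\bar\alpha_k\kappa_i}+o(\epsilon/n).
$$

The bound on $E''=E-E'$ follows from (20). The first two matrices on the right have operator norm $O(\epsilon)$, the second because $\|\tilde z^+\|_2=O(1)$. This proves (i). It also shows that $\|E'-\tilde E\|_{\rm op}=o(\epsilon)$, where

$$
\tilde E_{ij}=\frac{W'_{ij}}{\Delta\bar\alpha_k}-\frac{\epsilon\tilde z_i^+\alpha_{kl}}{n\bar\alpha_k^2}.\tag{21}
$$

The difference $\epsilon\sum_{j\in I_l}W'_{ij}-\tilde z_{il}$ is $O(1/\epsilon)$ for every $i$. By (20) its mean absolute value is $O(\epsilon^3)$, so its root mean square is $o(1)$. Also, the block means of $\tilde z$ are $o(1)$. Hence, up to errors $o(\epsilon)$ in $\|\cdot\|_2$,

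$$
\sum_{j\in I_l}E'_{ij}=\frac{\epsilon(\tilde z_{il}-P_{kl}\tilde z_i^+)}{\bar\alpha_k},\qquad \sum_{j\in I_l}E'_{ji}=\frac{\epsilon\tilde z_{il}}{\bar\alpha_l}.
$$

Averaging the first formula over $I_k$ gives (ii). Multiplying both by $h_l$ and summing over $l$ gives $\epsilon\sum_l\tilde z_{il}b_{kl}$. Let $g_i$ be this vector minus its block mean. Then $\|g\|_\infty\le C\sqrt\epsilon$, and the rest of (iii) follows from the convergence of block averages. ∎

**Lemma 2.** *Let Assumption 1 hold, let $0<\alpha_{kk}<1$ for all $k$, and let $1\le\nu=\nu_n\le\lceil1/\epsilon\rceil$. With probability tending to one there are unit vectors $u_i\in\mathbb R^\nu$ whose block means have length $o(\sqrt\epsilon)$, such that $n^{-2}\sum_{i,j}(u_i^\top u_j)^2\le2/\nu$ and*

$$
\frac1n\sum_{i,j\in I_k}E_{ij}u_i^\top u_j\ge c\epsilon,\qquad \frac1n\sum_{i\in I_k,j\in I_l}E_{ij}u_i^\top u_j=o(\epsilon)\quad(k\ne l).
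$$

*The constant $c>0$ does not depend on $\nu$.*

*Proof.* Note that $1/n\le\epsilon^2$ and $\nu=o(n)$. Choose $U_k\subset I_k$ whose size is a multiple of $2\nu$ and equals $n_k/2+O(\nu)$. On $U_k$ assign each of $\pm e_1,\dots,\pm e_\nu$ equally often. For $i\in I_k\setminus U_k$ put

$$
w_i=\sum_{j\in U_k}A_{ij}u_j=\sum_{j\in U_k}W_{ij}u_j,\qquad u_i=w_i/|w_i| .
$$

If $w_i=0$, draw $u_i$ independently and uniformly from the signed basis vectors.

These $u_i$ are independent, and their laws are invariant under signed permutations of the coordinates. So they have mean zero and covariance $I/\nu$. The block means therefore have expected squared length $O(1/n)$. Moreover,

$$
\frac1{n^2}\sum_{i,j}(u_i^\top u_j)^2-\frac1\nu=\Big\|\frac1n\sum_iu_iu_i^\top-\frac I\nu\Big\|_F^2
$$

has expectation at most $1/n$. Markov's inequality gives the first two assertions.

Since $0<\alpha_{kk}<1$, we have $\mathbb E|w_i|^2\asymp\Delta$. Expanding the fourth power gives $\mathbb E|w_i|^4\le C\Delta^2$. By Hölder's inequality, $\mathbb E|w_i|\ge c\sqrt\Delta$. By Chebyshev's inequality, $\sum_{i\in I_k\setminus U_k}|w_i|\ge cn\sqrt\Delta$ with probability tending to one.

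Now split $\sum_{i\in I_k,j\in I_l}W_{ij}u_i^\top u_j$ into three parts. The pairs used in the construction occur only when $k=l$, and they contribute $2\sum_i|w_i|$. The diagonal contributes $O(\Delta)$. All other edges are independent of $u$, and their contribution has conditional mean zero and variance $O(n\Delta)$. The last two parts are $o(n\sqrt\Delta)$ in probability. After division by $n\Delta\bar\alpha_k$, the sum is thus at least $c\epsilon$ for $k=l$, and it is $o(\epsilon)$ otherwise.

It remains to pass from $W$ to $E$. Replacing $W$ by $W'$ costs $O(\epsilon^4)$ by (20). The second term of (21) contributes $O(\epsilon)$ times the length of a block mean of $u$, which is $o(\epsilon)$. Replacing $\tilde E$ by $E'$, and then by $E$, also costs $o(\epsilon)$. ∎

## B Proofs for Section 3

**Proof of Proposition 1.** Write $\chi=G_{12}\in[-1,1]$ and $z=e^{\beta(\chi-1)}$. By (2), $\nabla f_{kk}=-\beta\phi_k(z)$ and $\nabla f_{12}=\frac\beta2(\phi_1+\phi_2)(z)$. So $df/d\chi=\beta(\phi_1+\phi_2)$, and at the optimum

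$$
\pi_k\lambda_k=\beta\big\{\phi_k-\tfrac\chi2(\phi_1+\phi_2)\big\}.
$$

Each $\phi_k$ is strictly increasing and vanishes at $\alpha_{12}/\alpha_{kk}$. If $z_0$ is the root of $\phi_1+\phi_2$, it follows that

$$
\alpha_{12}/\alpha_{11}<z_0<z_c<\alpha_{12}/\alpha_{22}<1 .
$$

This gives the bound on $\tau_c$. The optimum is at $z=\max\{z_0,e^{-2\beta}\}$.

If $e^{-2\beta}\le z_0$, then $\pi_2\lambda_2=\beta\phi_2(z_0)<0$. Otherwise $\chi=-1$, $\lambda_1>0$, and $\pi_2\lambda_2=\frac\beta2(\phi_1+3\phi_2)(e^{-2\beta})$. This has the sign of $\tau-\tau_c$. ∎

**Proof of Proposition 2.** For $\tau\le\tau_0$, the matrix with unit diagonal and off-diagonal entries $1-\tau\log(a/b)$ is positive semidefinite. It has $Q=P$, so it is $G^\star$ and all $\lambda_k=0$. It is invertible for $\tau<\tau_0$, and its range is $\mathbf 1^\perp$ at $\tau_0$.

Let the proportions be equal and $\tau>\tau_0$. By uniqueness and symmetry, the off-diagonal entries of $G^\star$ share a value $\chi$. Every feasible value satisfies $\chi\ge-1/(K-1)>1-\tau\log(a/b)$. On this range $Q_{kk}<P_{kk}$ and $f$ increases in $\chi$. Hence $\chi=-1/(K-1)$, $r=K-1$, and $\lambda_k\ge\beta(P_{kk}-Q_{kk})>0$. ∎

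**Proof of Proposition 3.** Let $\sigma=(1,1,-1)^\top$ and $z=e^{\beta(G^\star_{12}-1)}$. By (2), $S_{13},S_{23}>0$.

Suppose $z<b/a$. Then $Q_{12}<P_{12}$ and $Q_{21}<P_{21}$, so $S_{12}<0$. The singular positive semidefinite matrix $(\sigma_k\sigma_lS_{kl})$ then has negative off-diagonal entries. By Perron–Frobenius, its kernel is spanned by a positive vector. Now $SG^\star=0$ forces $G^\star=\sigma\sigma^\top$ and $z=1$, a contradiction. Hence $z\ge b/a$. This gives $Q_{kk}<P_{kk}$ for $k=1,2$, and also $Q_{33}<1=P_{33}$. So the model is stable.

Among feasible matrices with $G_{12}=1$, the function $f$ is strictly increasing in $G_{13}=G_{23}$. Thus $h_1=h_2$ if and only if $G^\star=\sigma\sigma^\top$. By the KKT conditions, this holds if and only if the matrix $S$ with $S\sigma=0$ and the off-diagonal entries of $\nabla f(\sigma\sigma^\top)$ is positive semidefinite. These entries are

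$$
S_{12}=\frac{\beta\pi_1\pi_2}2\Big(\frac2{Z_+}-\frac b{\bar\alpha_1}-\frac b{\bar\alpha_2}\Big),\qquad S_{k3}=\frac{\beta\pi_k\pi_3\omega}2\Big(\frac1{Z_+}+\frac1{Z_-}\Big)\quad(k=1,2).
$$

The quadratic form of $S$ is

$$
-S_{12}(w_1-w_2)^2+S_{13}(w_1+w_3)^2+S_{23}(w_2+w_3)^2 .
$$

Minimizing over $w_3$ shows that it is nonnegative if and only if $S_{12}\le S_{13}S_{23}/(S_{13}+S_{23})$. This is (4). ∎
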